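# Lopsided limits of variational inequalities: two extra dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the finite-valued lopsided limits of Ky Fan functions that are defined on closed convex sets and vanish on the diagonal. Each such limit with a $d$-dimensional domain is already a lopsided limit of variational inequalities with polynomial operators over polytopes in $\mathbb R^{d+2}$, and these can be chosen so that their gap functions and solution sets converge too. We characterize the limits for which $d$ or $d+1$ dimensions suffice. For continuous Ky Fan functions on compact convex sets, again vanishing on the diagonal, affine operators suffice in dimension $2d+1$, and in general in no smaller dimension. When such a function is also skew-symmetric, monotone operators require exactly $d+r$ dimensions, where $r\le\infty$ is its rank modulo affine functions.

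**Keywords** Lopsided convergence · Ky Fan functions · Variational inequalities · Equilibrium problems · Monotone operators

**Mathematics Subject Classification** 49J45 · 49J40 · 47J20 · 90C33

## 1 Variational inequalities among Ky Fan functions

Many equilibrium models share one format [1]: given a convex set $C$ and a function $F:C\times C\to\mathbb R$ vanishing on the diagonal, find $\bar x$ with $F(\bar x,\cdot)\ge0$. The solutions are the maxinf-points of $F$ with value $0$. To pass to the limit in such problems, Jofré and Wets [5] adapted lopsided convergence to functions with varying domains, and singled out the *Ky Fan functions*, those upper semicontinuous (usc) in $x$ and convex in $y$. Their first motivating example is the variational inequality, for which $F(x,y)=\langle G(x),y-x\rangle$.

Our question is how much of the class this example generates: *which bivariate functions are lopsided limits of variational inequalities?* One expects very few, since limits of affine functions are affine. However, the domains in [5] may lose dimension in the limit. If they flatten while the operators blow up in the vanishing directions, their shape survives as curvature of $F(x,\cdot)$. We show that this produces every limit that Ky Fan functions vanishing on the diagonal can produce, and we count the dimensions needed. With $d$ the dimension of the limit domain, the results are as follows.

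| Operators | Limit functions | Least dimension |
|---|---|---|
| continuous, or polynomial | all limits of Ky Fan functions on closed convex sets with zero diagonal | $d$, $d+1$ or $d+2$, each case characterized |
| affine | continuous Ky Fan functions on compact convex sets with zero diagonal | $2d+1$ in the worst case |
| monotone | as in the previous row, and skew-symmetric | $d$ plus the rank modulo affine functions |

These are structural statements. We do not bound the degrees of the polynomials or the numbers of facets of the polytopes involved.

Later work on lopsided convergence has treated stability in applications [6, 8] and has extended and quantified the notion [11]. To our knowledge it has not identified the closure of the variational inequalities. Two classical devices are closest to our construction. The diagonal subdifferential $x\mapsto\partial F(x,\cdot)(x)$ turns an equilibrium problem into a set-valued variational inequality, see for example [4]. It keeps the solutions, but in general neither $F$ nor its gap function. Mosco's epigraphical lifting [9] uses one extra variable to absorb one convex term $\varphi(y)-\varphi(x)$. We use both ideas. The new point is that, in the limit, two extra variables absorb a different convex function for every $x$.

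We begin by identifying the limits of Ky Fan functions, which requires a correction to [5, Theorem 8] at boundary points. We then show that variational inequalities reach all of them. The last two sections deal with affine and with monotone operators.

## 2 Lopsided limits of Ky Fan functions

An *equilibrium function* is a Ky Fan function on $C\times C$, with $C$ nonempty, closed and convex, that vanishes on the diagonal. It is a *VI-function* if it has the form $\langle G(u),w-u\rangle$ with a continuous *operator* $G$ on $C$.

A limit function $F:C\times D\to\mathbb R$, with $\emptyset\ne C,D\subset\mathbb R^N$, is extended as in [5]: $F(x,y)=\infty$ if $y\notin D$, and $F(x,y)=-\infty$ if $y\in D$ and $x\notin C$. Semicontinuity of $F(x,\cdot)$ and $F(\cdot,y)$ refers to this extension.

**Definition 1** (lop-convergence [5]) The functions $F^\nu:C^\nu\times C^\nu\to\mathbb R$, with $C^\nu\subset\mathbb R^N$, *lop-converge* to $F$ if

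(a) whenever $u^\nu\in C^\nu\to x\in\mathbb R^N$ and $y\in D$, there are $w^\nu\in C^\nu\to y$ with $\limsup_\nu F^\nu(u^\nu,w^\nu)\le F(x,y)$;

(b) each $x\in C$ has a *recovery sequence* $u^\nu\in C^\nu\to x$, that is, one with $\liminf_\nu F^\nu(u^\nu,w^\nu)\ge F(x,y)$ whenever $w^\nu\in C^\nu\to y\in\mathbb R^N$.

The test sequences, $u^\nu$ in (a) and $w^\nu$ in (b), may be indexed by subsequences, in agreement with the extended real-valued form of the definition in [5]. The convergence is *ancillary-tight* if the recovery sequences can be chosen so that, for every $\varepsilon>0$, some compact set $B$ satisfies $\inf_{B\cap C^\nu}F^\nu(u^\nu,\cdot)\le\inf_{C^\nu}F^\nu(u^\nu,\cdot)+\varepsilon$ for large $\nu$.

After an isometry, the affine hull of $D$ is $\mathbb R^d$, identified with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+k}=\mathbb R^N$. We adopt this position throughout and leave aside the trivial case $d=0$. The interior of $D$ is taken in $\mathbb R^d$. We write $\pi$ for the projection onto $\mathbb R^d$, $K_y=\{w\in K\mid\pi w=y\}$ for the *fiber* of a set $K$ over $y$, and $\mathbb B$ for a closed unit ball.

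**Definition 2** (relaxed equilibrium functions) A function $F:C\times D\to\mathbb R$ is a *relaxed equilibrium function* if $D$ is convex, $\operatorname{int}D\subset C\subset D$, and

(R1) for $x\in C$, the function $F(x,\cdot)$ is convex and lower semicontinuous (lsc);

(R2) for $y\in\operatorname{int}D$, the function $F(\cdot,y)$ is usc;

(R3) $F(x,x)\le0$ for $x\in C$, with equality when $x\in\operatorname{int}D$.

Every equilibrium function that is lsc in $y$ is of this kind.

**Lemma 1** (upper limits of convex functions) *Let $U\subset\mathbb R^d$ be open, let $h$ be continuous and finite on $U$ or identically $-\infty$, and let $h_j:\mathbb R^d\to(-\infty,\infty]$ be convex. Suppose that for all $z\in U$ and all real $\alpha>h(z)$ there are $z_j\to z$ with $\limsup_j h_j(z_j)\le\alpha$. Then $\limsup_j h_j(y_j)\le h(y)$ whenever $y_j\to y\in U$.*

*Proof* Given $\alpha>h(y)$, take a simplex in $U$ with $y$ in its interior and $h<\alpha$ at its vertices. Approximate the vertices as in the hypothesis. For large $j$ the perturbed simplex contains $y_j$, so convexity gives $\limsup_j h_j(y_j)\le\alpha$. □

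Recall Ky Fan's inequality [3]: an equilibrium function on a compact convex set has a point $\bar x$ with $F(\bar x,\cdot)\ge0$.

**Theorem 1** (limits of equilibrium functions) *If equilibrium functions $F^\nu$ lop-converge to $F:C\times D\to\mathbb R$, then $F$ is a relaxed equilibrium function.*

*Proof* Let $u^\nu$ be a recovery sequence for $x\in C$. By (a) and (b), $F^\nu(u^\nu,\cdot)$ epi-converges to $F(x,\cdot)$. Epi-limits of convex functions are convex and lsc [5, Proposition 1], so $D$ is convex and (R1) holds. Taking $w^\nu=u^\nu$ in (b) shows that $x\in D$ and $F(x,x)\le0$.

For (R2), let $x_j\in C\to x$. The epi-convergence just noted provides indices $\nu_1<\nu_2<\cdots$ and points $u_j\in C^{\nu_j}$ with $|u_j-x_j|\le1/j$, such that every point of $\operatorname{epi}F^{\nu_j}(u_j,\cdot)$ of norm at most $j$ lies within $1/j$ of $\operatorname{epi}F(x_j,\cdot)$. Let $z\in\operatorname{int}D$ and $\alpha>F(x,z)$. By (a), there are $w_j\to z$ with $(w_j,\alpha)\in\operatorname{epi}F^{\nu_j}(u_j,\cdot)$ for large $j$. Hence there are $z_j\in D\to z$ with $\limsup_jF(x_j,z_j)\le\alpha$. Lemma 1 now yields (R2).

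Finally, let $x\in\operatorname{int}D$ and $\delta>0$. For large $\nu$ the compact convex set $C^\nu\cap(x+\delta\mathbb B)$ is nonempty. Ky Fan's inequality gives a point $u^\nu$ in this set with $F^\nu(u^\nu,\cdot)\ge0$ on it. By (a), any cluster point $z_\delta$ of the $u^\nu$ satisfies $F(z_\delta,x)\ge0$. Letting $\delta\to0$ and using (R2), we get $F(x,x)\ge0$. Thus $x\in C$ and $F(x,x)=0$. □

**Example 1** (boundary effects) On $[0,1]^2$, let $F(x,y)=\max\{-1,\,1-y/x\}$ for $x>0$, and $F(0,y)=-1$. The restrictions of $F$ to $[1/\nu,1]^2$ are continuous equilibrium functions that lop-converge to $F$. Yet $F(0,0)=-1$, and $F(\cdot,0)$ is not usc.

*Detail* For $x>0$, both conditions follow from continuity. For $x=0$, take $w^\nu=\max\{y,2u^\nu\}$ in (a), while (b) holds because $F\ge-1$. Lastly, $F(x,0)=1$ for all $x>0$. □

So the upper semicontinuity of the limit asserted in [5, Theorem 8] can fail when $y$ is a boundary point. The convergence of maxinf-points in [5] does not depend on that assertion.

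Our lower bounds rest on minimizing out the extra variables. For VI-functions $F^\nu$ on $C^\nu\subset\mathbb R^{d+k}$, put
$$L^\nu=C^\nu\cap(\mathbb R^d\times\mathbb B),\qquad m^\nu(u,y)=\min_{w\in L^\nu_y}F^\nu(u,w),$$
with $\min\emptyset=\infty$. The function $m^\nu(u,\cdot)$ is convex.

**Lemma 2** (minima over fibers) *Suppose the VI-functions $F^\nu$ lop-converge to $F$.*

(i) *If $u^\nu\in C^\nu\to x\in\mathbb R^{d+k}$ and $y^\nu\to y\in\operatorname{int}D$, possibly along a subsequence, then $\limsup_\nu m^\nu(u^\nu,y^\nu)\le F(x,y)$.*

(ii) *If $u^\nu$ is a recovery sequence for $x\in C$, then $m^\nu(u^\nu,\cdot)\to F(x,\cdot)$ pointwise on $\operatorname{int}D$.*

(iii) *Every compact subset of $\operatorname{int}D$ lies in $\pi L^\nu$ for large $\nu$.*

*Proof* The points $w^\nu$ supplied by (a) eventually lie in $L^\nu$, so (i) follows from Lemma 1. For (ii), the minimizers defining $m^\nu(u^\nu,y)$ are bounded, and each of their cluster points either equals $y$ or lies outside $D$. Thus (b) gives the missing lower estimate. If (iii) failed, we could take a recovery sequence $u^\nu$ and points $y^\nu\to y\in\operatorname{int}D$ with $m^\nu(u^\nu,y^\nu)=\infty$ along a subsequence, contrary to (i). □

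## 3 Two extra dimensions

For $\delta>0$, let $J(y,t)=(y,\delta t)$. Replacing a set $K$ by $JK$ and an operator $G$ by $J^{-1}\circ G\circ J^{-1}$ leaves the values of the VI-function unchanged at corresponding points. We call this *flattening*. It takes any compact $K$ into $\mathbb R^d\times\varepsilon\mathbb B$, and it preserves polytopes as well as polynomial, affine and monotone operators.

The *gap function* of $F$ is $g=\inf_{y\in D}F(\cdot,y)$, equal to $-\infty$ off $C$. Its *solution set* is $S=\{x\mid g(x)\ge0\}$. Define $g^\nu$ and $S^\nu$ likewise for $F^\nu$. We first show that it is enough to encode finitely many sections $F(x_i,\cdot)$ at a time.

**Proposition 1** (from finitely many sections to lop-convergence) *Let $F$ be a relaxed equilibrium function and $k\ge0$. Suppose that for all $x_1,\dots,x_m\in C$, all compact $Q\subset\operatorname{int}D$ and all $\varepsilon>0$, there are a polytope $K\subset\mathbb R^{d+k}$ with $Q\subset\pi K\subset\operatorname{int}D$, points $u_i\in K$ and vectors $a_i$ such that*
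$$|\pi u_i-x_i|\le\varepsilon,\qquad\Big|\min_{w\in K_y}\langle a_i,w-u_i\rangle-F(x_i,y)\Big|\le\varepsilon\quad\text{for all }y\in\pi K.\tag{1}$$
*Then there are VI-functions $F^\nu$, with polynomial operators on polytopes in $\mathbb R^{d+k}$, such that $F^\nu$ lop-converges to $F$, $g^\nu$ hypo-converges to $g$, and $S^\nu\to S$ in the Painlevé–Kuratowski sense. The convergence is ancillary-tight if $g$ is finite on $C$.*

*Proof* *Choice of nodes.* Epi-convergence of proper lsc functions on $\mathbb R^d$ is induced by a separable metric [10, Theorem 7.58]. So we can choose $x_1,x_2,\ldots\in C$ whose triples $(x_i,F(x_i,\cdot),g(x_i))$ are dense among all the triples $(x,F(x,\cdot),g(x))$, $x\in C$. The last entry is taken in $[-\infty,0]$. If $S\ne\emptyset$, also choose a dense sequence $s_1,s_2,\ldots$ in $S$; otherwise ignore the $s_i$ below. Take increasing compact sets $Q^\nu$ with nonempty interiors and union $\operatorname{int}D$, such that each of $s_1,\dots,s_\nu$ lies within $1/\nu$ of $Q^\nu$.

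Fix $\nu$ and put $\varepsilon=1/\nu$. Apply the hypothesis to $x_1,\dots,x_\nu$ and $Q^\nu$, and flatten so that $K\subset\mathbb R^d\times\varepsilon\mathbb B$. Call the points $u_i$ *nodes*, and set $\xi_i=x_i$ for $i\le\nu$. Add nodes $u_{\nu+i}\in K$ with $|\pi u_{\nu+i}-s_i|\le\varepsilon$ for $i\le\nu$, and set $a_{\nu+i}=0$, $\xi_{\nu+i}=s_i$. After a small perturbation, all the nodes are distinct and (1) holds with $2\varepsilon$. Since $F(s_i,\cdot)\ge0$, every node satisfies
$$|\pi u_i-\xi_i|\le2\varepsilon,\qquad\min_{w\in K_y}\langle a_i,w-u_i\rangle\le F(\xi_i,y)+2\varepsilon\quad(y\in\pi K).\tag{2}$$

*The operator.* For $z\in\pi K\subset\operatorname{int}D$, choose a subgradient $v(z)$ of $F(z,\cdot)$ at $z$. By (R3), $\langle v(z),y-z\rangle\le F(z,y)$. Cover $\pi K$ by finitely many open balls with centers $z_j\in\pi K$ and radii $\varepsilon/(1+|v(z_j)|)$. With a subordinate partition of unity $\rho_j$, the map $T=\sum_j\rho_jv(z_j)$ satisfies
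$$\langle T(x),y-x\rangle\le\sum_j\rho_j(x)F(z_j,y)+\varepsilon\qquad(x,y\in\pi K).\tag{3}$$
Take continuous functions $\theta_i:K\to[0,1]$ with disjoint supports, such that $\theta_i(u_i)=1$ and $\theta_i(u)=0$ when $|u-u_i|\ge\varepsilon/(1+|a_i|)$. Set
$$G_0(u)=\Big(1-\sum_i\theta_i(u)\Big)\big(T(\pi u),0\big)+\sum_i\theta_i(u)\,a_i .$$
Uniform approximation, followed by interpolation at the nodes, gives a polynomial map $G$ with $G(u_i)=a_i$ and $|G-G_0|\operatorname{diam}K\le\varepsilon$ on $K$. Let $F^\nu$ be its VI-function on $C^\nu=K$.

At any $u$, at most one $\theta_i(u)$ is nonzero. Moreover, the contribution of $T$ to $\langle G_0(u),w-u\rangle$ is constant as $w$ ranges over a fiber. So (2) and (3) give
$$\min_{w\in K_y}F^\nu(u,w)\le\sup\big\{F(z,y)\ \big|\ z\in C,\ |z-\pi u|\le3/\nu\big\}+4/\nu\tag{4}$$
for all $u\in K$ and $y\in\pi K$. At the first $\nu$ nodes we have
$$F^\nu(u_i,w)\ge F(x_i,\pi w)-2/\nu\qquad(w\in K).\tag{5}$$

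*Convergence.* For $y\in\operatorname{int}D$, condition (a) follows from (4) and (R2). Any other $y\in D$ is approached along a segment by points $y_j\in\operatorname{int}D$, and $\limsup_jF(x,y_j)\le F(x,y)$. This is by convexity if $x\in C$, and is trivial otherwise. A diagonal choice then gives (a) at $y$.

Given $x\in C$, choose $i(\nu)\le\nu$ so that the triples of $x_{i(\nu)}$ converge to that of $x$. Let $u^\nu$ be the node with index $i(\nu)$ at stage $\nu$. Then $u^\nu\to x$, and (b) follows from (5) and the epi-convergence of $F(x_{i(\nu)},\cdot)$ to $F(x,\cdot)$.

Inequality (5) also gives $\liminf_\nu g^\nu(u^\nu)\ge g(x)$. Condition (a) gives $\limsup_\nu g^\nu(p^\nu)\le g(p)$ whenever $p^\nu\to p$. Hence $g^\nu$ hypo-converges to $g$. In particular, cluster points of solutions are solutions. Conversely, the added nodes are zeros of $G$, hence solutions, and they approach every $s_i$. Thus $S^\nu\to S$.

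Finally, suppose $g(x)$ is finite and let $\eta>0$. Choose $y\in D$ with $F(x,y)<g(x)+\eta$. By (a) and $g^\nu(u^\nu)\to g(x)$, the ball $y+\mathbb B$ meets the requirement of ancillary-tightness with tolerance $\eta$. □

**Theorem 2** (two extra dimensions suffice) *For $F:C\times D\to\mathbb R$, where $D$ has affine hull $\mathbb R^d$, the following are equivalent:*

(i) *$F$ is a lop-limit of equilibrium functions in $\mathbb R^{d+k}$ for some $k$;*

(ii) *$F$ is a relaxed equilibrium function;*

(iii) *$F$ is a lop-limit of VI-functions with polynomial operators on polytopes in $\mathbb R^{d+2}$.*

*The sequence in* (iii) *can be chosen to satisfy all the conclusions of Proposition 1.*

*Proof* Clearly (iii) implies (i), and (i) implies (ii) by Theorem 1. Assuming (ii), we verify (1) with $k=2$. By repeating points, we may assume $m\ge4$.

Since $F(x_i,x_i)\le0$, convexity provides $z_i\in\operatorname{int}D$ with $|z_i-x_i|\le\varepsilon$ and $F(x_i,z_i)\le\varepsilon/2$. Let $P\subset\operatorname{int}D$ be a polytope containing $Q$ and the $z_i$. Choose functions $f_i$, each a maximum of finitely many affine functions, with
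$$F(x_i,\cdot)-\varepsilon\le f_i\le F(x_i,\cdot)-\varepsilon/2\quad\text{on }P.\tag{6}$$
In particular, $f_i(z_i)\le0$.

We store $f_i(y)$ as the displacement of the $i$th side of a large regular polygon. Put
$$e_i=\Big(\cos\frac{2\pi i}m,\ \sin\frac{2\pi i}m\Big),\qquad c=\langle e_1,e_2\rangle\in[0,1),\qquad b=\max_i\max_P|f_i|,$$
let $R=1+2b/(1-c)$, and define
$$K=\big\{(y,t)\in P\times\mathbb R^2\ \big|\ \langle e_j,t\rangle+R\ge f_j(y),\ j=1,\dots,m\big\}.$$
This is a polytope, because the $e_j$ positively span the plane.

No side of the polygon ever disappears. Indeed, for $|\beta|\le b$ and $t=(\beta-R)e_i$,
$$\langle e_i,t\rangle+R=\beta,\qquad\langle e_j,t\rangle+R\ge R-(R+b)c\ge b\quad(j\ne i).$$
Taking $\beta=f_i(y)$ shows that $\pi K=P$ and that the minimum of $\langle e_i,t\rangle+R$ over $K_y$ is $f_i(y)$. Taking $\beta=0$ shows that $u_i=(z_i,-Re_i)\in K$. With $a_i=(0,e_i)$ we have $\langle a_i,(y,t)-u_i\rangle=\langle e_i,t\rangle+R$, so (6) gives (1). □

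A polygon can have any number of sides, but an interval has only two ends. This difference accounts for the next result.

**Theorem 3** (fewer than two extra dimensions) *Let $F$ be a relaxed equilibrium function.*

(i) *$F$ is a lop-limit of VI-functions in $\mathbb R^d$ if and only if $F(x,y)=\langle T(x),y-x\rangle$ on $C\times D$ for some map $T:C\to\mathbb R^d$.*

(ii) *$F$ is a lop-limit of VI-functions in $\mathbb R^{d+1}$ if and only if there are two convex functions $\varphi_+,\varphi_-:\operatorname{int}D\to\mathbb R$ such that, for each $x\in C$,*
$$F(x,\cdot)=A_x+\lambda_x\,\varphi_{\sigma(x)}\quad\text{on }\operatorname{int}D,\tag{7}$$
*with $A_x$ affine, $\lambda_x\ge0$ and $\sigma(x)\in\{+,-\}$.*

*In both cases the sequence can be chosen as in Proposition 1.*

*Proof* (i) Along a recovery sequence for $x$, Lemma 2 shows that the affine functions $\langle G^\nu(u^\nu),\cdot-u^\nu\rangle$ converge to $F(x,\cdot)$ on $\operatorname{int}D$. So their gradients converge to some $T(x)$, and the formula holds on $\operatorname{int}D$. By (R1) it extends to $D$. Conversely, (1) holds with $a_i=T(x_i)$, points $u_i\in\operatorname{int}D$ close to $x_i$, and any polytope $K\subset\operatorname{int}D$ containing $Q$ and the $u_i$.

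(ii) Suppose $F$ is such a limit, and put $\varphi^\nu_\pm(y)=\min\{\pm t\mid(y,t)\in L^\nu\}$. On $\pi L^\nu$, the function $m^\nu(u,\cdot)$ is an affine function plus $|h|\varphi^\nu_\sigma$, where $h$ is the last coordinate of $G^\nu(u)$ and $\sigma$ is its sign ($+$ if $h=0$).

Take three points of $C$ with recovery sequences. Along a subsequence, two of them, say $x_1$ and $x_2$, have coordinates $h_1^\nu,h_2^\nu$ of the same sign. After relabeling and a further extraction, $|h_1^\nu|=r^\nu|h_2^\nu|$ with $r^\nu\to r\in[0,1]$. Then $m^\nu(u_1^\nu,\cdot)-r^\nu m^\nu(u_2^\nu,\cdot)$ is affine on $\pi L^\nu$. By Lemma 2, $F(x_1,\cdot)-rF(x_2,\cdot)$ is affine on $\operatorname{int}D$. Thus, among any three nonaffine sections, two are positive multiples of each other modulo affine functions. This gives (7).

Conversely, assume (7), and choose $z_i$ and $P$ as in the proof of Theorem 2. Approximate $\varphi_\pm$ uniformly on $P$ by polyhedral convex functions $\psi_\pm$, replace each vanishing $\lambda_{x_i}$ by a small positive number, and adjust constants. This gives functions $f_i=A_i+\lambda_i\psi_{\sigma_i}$ satisfying (6), with $A_i$ affine and $\lambda_i>0$. For large $R$, put
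$$K=\{(y,t)\in P\times\mathbb R\mid\psi_+(y)-R\le t\le R-\psi_-(y)\},$$
$$\ell_i(y,t)=A_i(y)+\lambda_i(\sigma_it+R).$$
Then $P\times\{0\}\subset K$, $\min_{K_y}\ell_i=f_i(y)$ and $\ell_i(z_i,0)\ge0\ge f_i(z_i)$. So $\ell_i$ vanishes at some $u_i\in K_{z_i}$, and (1) holds with $a_i=\nabla\ell_i$. □

**Example 2** (two extra dimensions can be necessary) Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior. If $T$ is continuous and $\varphi$ is continuous, convex and not affine, then $\langle T(x),y-x\rangle+\varphi(y)-\varphi(x)$ needs exactly one extra dimension. The distance $F(x,y)=|y-x|$ needs exactly two.

*Detail* The first claim is immediate from Theorem 3. For distinct interior points $x_1,x_2$, the function $|\cdot-x_1|-r|\cdot-x_2|$ is not differentiable at $x_1$, so it is never affine. Hence (7) fails for the distance. □

## 4 Affine operators

From now on, $C=D\subset\mathbb R^d$ is compact and convex with nonempty interior, and $F$ is a continuous equilibrium function on $C\times C$. In this setting there is a simple criterion that leaves the form of the operator intact.

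**Lemma 3** (uniform liftings) *Suppose that for each $\varepsilon>0$ there is a VI-function $\Phi$ on a compact convex set $K\subset C\times\mathbb R^k$ such that*

(i) *for all $u\in K$ and $y\in C$, some $w\in K_y$ has $\Phi(u,w)\le F(\pi u,y)+\varepsilon$;*

(ii) *for all $x\in C$, some $u\in K_x$ has $\Phi(u,w)\ge F(x,\pi w)-\varepsilon$ for every $w\in K$.*

*Then suitable restrictions of these functions to polytopes, once flattened, lop-converge ancillary-tightly to $F$.*

*Proof* Let $\varepsilon=1/\nu$. Choose a polytope $K'\subset K$ so close to $K$ that projecting one argument of $\Phi$ onto $K'$ moves that argument, and changes the value of $\Phi$, by at most $\varepsilon$. Flatten $K'$ into $C\times\varepsilon\mathbb B$. By the continuity of $F$, the projected points from (i) and (ii) verify (a) and (b). The convergence is ancillary-tight because the domains are uniformly bounded. □

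The upper bound below represents a saddle function by its affine majorants in one variable. This is a standard use of partial conjugation, exploited for instance in [7]. The last step of the lower bound adapts the classical argument that a $d$-dimensional ball admits no continuous map with small fibers into a polyhedron of lower dimension.

**Theorem 4** (affine operators: dimension $2d+1$)

(i) *Every continuous equilibrium function on a $d$-dimensional compact convex set is an ancillary-tight lop-limit of VI-functions with affine operators on polytopes in $\mathbb R^{2d+1}$.*

(ii) *The function $F(x,y)=|x|^2(y_1-x_1)$ on the unit ball of $\mathbb R^d$ is not a lop-limit of VI-functions with affine operators on closed convex sets in $\mathbb R^N$, for any $N\le2d$.*

*Proof* (i) Using a fine smooth partition of unity, choose $\tilde F(x,y)=\sum_j\rho_j(x)F(z_j,y)$ within $\varepsilon/2$ of $F$. For large $M$, the function $f(x,y)=\tilde F(x,y)-M|x|^2$ is smooth and concave in $x$, and it is convex in $y$.

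Identify $(v,\alpha)\in\mathbb R^{d+1}$ with the affine function $\ell=\langle v,\cdot\rangle+\alpha$. Let $\ell_{z,y}$ be the tangent to $f(\cdot,y)$ at $z$, and consider the compact set
$$K=\operatorname{conv}\{(y,\ell_{z,y})\mid y,z\in C\}.$$
Concavity in $x$ and convexity in $y$ show that $\ell\ge f(\cdot,y)$ on $C$ for all $(y,\ell)\in K$. The affine operator $G(x,v,\alpha)=(0,x,1)$ has the VI-function
$$\Phi\big((x,\ell),(y,\ell')\big)=\ell'(x)-\ell(x).$$
This is at most $f(x,y)-f(x,x)$ if $\ell'=\ell_{x,y}$, and at least $f(x,y)-f(x,x)$ if $\ell=\ell_{x,x}$. Since that difference is within $\varepsilon$ of $F(x,y)$, Lemma 3 applies.

(ii) Suppose there is such a sequence $F^\nu$. By adding zero coordinates, we may assume $N=2d$. Let $H^\nu(u)\in\mathbb R^d$ consist of the last $d$ coordinates of $G^\nu(u)$, and set
$$E^\nu=\{u\in L^\nu\mid|\pi u|\le\tfrac12,\ m^\nu(u,\pi u)=0\}.$$
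These are the points over $\frac12\mathbb B$ that solve the variational inequality within their own fiber. Steps 1 and 2 also apply along subsequences.

*Step 1. If $u^\nu\in E^\nu\to x$, then $x\in C$, and $m^\nu(u^\nu,y^\nu)\to F(x,y)$ whenever $y^\nu\to y\in\operatorname{int}C$.*

Lemma 2(i) gives $F(x,\pi x)\ge0$, so $x\in C$. It also gives the upper estimate. For the lower one, put $z^\nu=\pi u^\nu-\frac14(y^\nu-\pi u^\nu)$, which converges to a point $z\in\operatorname{int}C$. By convexity,
$$0=5\,m^\nu(u^\nu,\pi u^\nu)\le m^\nu(u^\nu,y^\nu)+4\,m^\nu(u^\nu,z^\nu).$$
Hence $\liminf_\nu m^\nu(u^\nu,y^\nu)\ge-4F(x,z)=F(x,y)$.

*Step 2. Call $u,u'\in E^\nu$ aligned if $H^\nu(u')=\lambda H^\nu(u)$ for some $\lambda>0$. If aligned pairs converge to $(x,x')$, then $x=x'$.*

Let $\bar u$ be the midpoint of an aligned pair $u,u'$. Because $G^\nu$ is affine,
$$F^\nu(\bar u,w)=\tfrac12\big[F^\nu(u,w)+F^\nu(u',w)\big]-\tfrac14\big[F^\nu(u,u')+F^\nu(u',u)\big].$$
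By alignment, $F^\nu(u,\cdot)$ and $F^\nu(u',\cdot)$ have the same minimizers on every fiber of $L^\nu$. The points $u$ and $u'$ are such minimizers in their own fibers. Therefore
$$m^\nu(\bar u,y)=\tfrac12\big[m^\nu(u,y)+m^\nu(u',y)\big]-\tfrac14\big[m^\nu(u,\pi u')+m^\nu(u',\pi u)\big].$$
With $\bar x=(x+x')/2$, Step 1 and Lemma 2(i) give
$$\tfrac12\big[F(x,y)+F(x',y)\big]-\tfrac14\big[F(x,x')+F(x',x)\big]\le F(\bar x,y)\qquad(y\in\operatorname{int}C).$$
Both sides are affine in $y$ and vanish at the interior point $\bar x$. Their gradients must agree, so $\frac12(|x|^2+|x'|^2)=|\bar x|^2$. This forces $x=x'$.

*Step 3. A topological obstruction.*

Put $\rho=1/8$. The sets $E^\nu$ are uniformly bounded. By Step 2 and Lemma 2(iii), we can fix $\nu$ such that $\frac34\mathbb B\subset\pi L^\nu$ and $|\pi u-\pi u'|<\rho/2$ for all aligned pairs. We drop the index $\nu$.

Any two zeros of $H$ in $E$ are aligned. So their projections miss one of the two closed balls of radius $\rho$ centered at $(\pm\frac14,0,\dots,0)$. Call this ball $Q$ and its center $p$, and put $L'=L\cap\pi^{-1}Q$ and $E'=E\cap L'$. A mapping with convex graph is inner semicontinuous on the interior of its domain [10, Theorem 5.9(b)]. Since $L$ is closed with uniformly bounded fibers, $x\mapsto L_x$ is continuous on $Q$. It follows that $E'$ is compact.

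The map $n=H/|H|$ sends $E'$ continuously into the unit sphere $\mathbb S^{d-1}$, and points with the same image are aligned. By compactness, each $e\in\mathbb S^{d-1}$ has a neighborhood $U_e$ and an associated point $\xi_e\in\mathbb R^d$ such that $|\pi u-\xi_e|<\rho/2$ whenever $u\in E'$ and $n(u)\in U_e$. Averaging finitely many $\xi_e$ by a smooth partition of unity gives a smooth map $\chi:\mathbb S^{d-1}\to\mathbb R^d$ with $|\chi(n(u))-\pi u|<\rho/2$ on $E'$.

The image of $\chi$ has measure zero, so it omits a point $q$ with $|q-p|<\rho/2$. The function $\psi=\chi\circ n-q$ thus satisfies
$$\psi(u)\ne0,\qquad|\psi(u)-(\pi u-p)|<\rho\qquad(u\in E').\tag{8}$$
Extend $\psi$ continuously to $L'$, and define a continuous self-map of $L'$ by
$$u\mapsto\operatorname{proj}_{L_{x(u)}}\big(u-(0,H(u))\big),\qquad x(u)=\operatorname{proj}_Q\big(\pi u-\psi(u)\big).$$
Brouwer's theorem gives a fixed point $u$. Then $\pi u=x(u)$, the point $u$ belongs to $E'$, and $-\psi(u)$ is an outer normal to $Q$ at $\pi u$. Since $\psi(u)\ne0$, we have $|\pi u-p|=\rho$ and $\psi(u)=-\lambda(\pi u-p)$ for some $\lambda>0$. This contradicts (8). □

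## 5 Monotone operators

An operator is monotone exactly when its VI-function is *monotone*, meaning that $F(x,y)+F(y,x)\le0$. When equality always holds, $F$ is *skew-symmetric*; this is the case of symmetric zero-sum games.

Let $V$ be the linear space of functions on $C$ spanned by the affine functions and the sections $F(x,\cdot)$. The *rank modulo affine functions* of $F$ is
$$r(F)=\dim V-d-1\in\{0,1,\dots,\infty\}.$$
The sufficiency part of the next theorem uses the moment embedding familiar from polynomial and separable games [2, 12]. The necessity part shows that no limit process does better.

**Theorem 5** (monotone operators: the rank) *Let $F$ be a continuous skew-symmetric equilibrium function on a $d$-dimensional compact convex set. Then $F$ is a lop-limit of monotone VI-functions in $\mathbb R^{d+k}$ if and only if $k\ge r(F)$. In that case the operators can be taken affine and the domains polytopes.*

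*Proof* Suppose $F$ is such a limit, and fix a recovery sequence $u^\nu(x)$ for each $x\in C$. Apply (b) at $x$ and at $y$. Monotonicity and skew-symmetry give
$$\limsup_\nu F^\nu(u^\nu(x),u^\nu(y))\le-F(y,x)=F(x,y)\le\liminf_\nu F^\nu(u^\nu(x),u^\nu(y)).$$
Hence $F^\nu(u^\nu(x),u^\nu(y))\to F(x,y)$.

If $r(F)>k$, then the constant $1$, the $d$ coordinate functions and suitable sections $F(x_1,\cdot),\dots,F(x_{k+1},\cdot)$ are linearly independent. Their values at suitable points $z_1,\dots,z_{d+k+2}\in C$ form a nonsingular matrix. This matrix is the limit of those obtained by evaluating $1$, the same coordinate functions and the functions $F^\nu(u^\nu(x_i),\cdot)$ at the points $u^\nu(z_j)$. But any $d+k+2$ affine functions on $\mathbb R^{d+k}$ are linearly dependent. So all these matrices are singular, a contradiction.

Conversely, let $r=r(F)$ be finite; it suffices to treat $k=r$. Take a basis $b_0,\dots,b_{d+r}$ of $V$ that starts with $1$ and the coordinate functions, and write $F(x,y)=\sum_jc_j(x)b_j(y)$. Each $c_j$ is a linear combination of functions $F(\cdot,z)=-F(z,\cdot)$, so it lies in $V$. Thus
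$$F(x,y)=\sum_{i,j}c_{ij}b_i(x)b_j(y),$$
and $c_{ij}=-c_{ji}$ by linear independence.

Put $\gamma=(b_1,\dots,b_{d+r})$ and $K=\operatorname{conv}\gamma(C)$. Define $\Phi(u,w)=\sum_{i,j}c_{ij}u_iw_j$, where $u_0=w_0=1$. This function is affine in each argument and skew-symmetric, so it is the VI-function of a monotone affine operator. Since $F$ is convex in $y$, and therefore concave in $x$,
$$\Phi(u,\gamma(y))\le F(\pi u,y),\qquad\Phi(\gamma(x),w)\ge F(x,\pi w)\qquad(u,w\in K).$$
Lemma 3 completes the proof. □

**Example 3** (no finite dimension suffices) The function $F(x,y)=(x-y)/(x+y)$ on $[1,2]^2$ is a monotone equilibrium function. It is a lop-limit of affine variational inequalities in $\mathbb R^3$, but not of monotone variational inequalities in any $\mathbb R^N$.

*Detail* The function is skew-symmetric, and $F(x,y)=2x/(x+y)-1$ is convex in $y$. Its sections are rational functions with distinct poles, so $r(F)=\infty$. Now apply Theorems 4 and 5. □

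Without skew-symmetry, the rank is not the only obstruction.

**Example 4** (an obstruction at rank one) The equilibrium function $F(x,y)=2x(y-x)+x^2(y-x)^2$ on $[0,1]^2$ is monotone and has $r(F)=1$. It is not a lop-limit of monotone VI-functions in any $\mathbb R^N$.

*Detail* The sections are quadratic, and $F(x,y)+F(y,x)=(x^2+y^2-2)(y-x)^2\le0$. We claim that every lop-limit of monotone VI-functions satisfies
$$F(sx+(1-s)y,\,y)\ge sF(x,y)\qquad(x\in C,\ y\in\operatorname{int}D,\ 0<s<1).\tag{9}$$
Let $u^\nu$ be a recovery sequence for $x$. For large $\nu$, Ky Fan's inequality gives a solution $w^\nu$ of the variational inequality on $L^\nu_y$ with operator $w\mapsto G^\nu(su^\nu+(1-s)w)$. With $p^\nu=su^\nu+(1-s)w^\nu$, monotonicity yields
$$m^\nu(p^\nu,y)=s\langle G^\nu(p^\nu),w^\nu-u^\nu\rangle\ge s\langle G^\nu(u^\nu),w^\nu-u^\nu\rangle\ge s\,m^\nu(u^\nu,y).$$
By Lemma 2, any cluster point $p$ of the bounded sequence $p^\nu$ has $F(p,y)\ge sF(x,y)>-\infty$. Hence $p\in C$, so $p=sx+(1-s)y$, and (9) follows.

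In the example, $F(\frac34,0)=-\frac{207}{256}<-\frac34=\frac34F(1,0)$. By continuity, (9) fails for $x=1$, $s=\frac34$ and small $y>0$. □

We do not know a full description of the lop-limits of monotone variational inequalities outside the skew-symmetric case.
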